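# Room-Scale Density Control of a Diffusing Crowd Takes $(\log L)^{1/3+o(1)}$ Non-Colliding Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks how many sign-carrying robots are needed to guide a crowd in a square room of side $L$. We use the mean-field model of Zheng et al. with constant noise and no interaction between humans, and we require the robots to keep a fixed distance apart. The task is to bring the crowd near a nonuniform target distribution and hold it there. Both the target and the Wasserstein tolerance scale with the room. We prove that the minimum number of robots is $(\log L)^{1/3}$, up to powers of $\log\log L$. The upper bound uses one rigid formation with bounded speed and unrestricted sign-turning rates. The lower bound allows arbitrary speeds and shows that a smaller team has asymptotically no effect on the crowd density.

## I. Introduction

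A guide robot influences only the people near it, while random motion disperses a crowd everywhere at once. A basic question in robot-assisted evacuation is therefore how the team must grow with the space it serves.

Zheng et al. [1] introduced a mean-field model in which each robot's sign generates a local navigation velocity field. They argued that one robot suffices in theory if its inputs are unbounded. For practical use they proposed covering the room, which takes order $L^2$ robots, and they left the minimum number open. The stability analysis in their later work [2] assumes full coverage.

Related questions have been studied in herding. Lama and di Bernardo [3] observed numerically that the number of herders chasing individual targets grows like the square root of the population. Maffettone et al. [4] derived conditions on the mass of a continuum of leaders under which a prescribed follower profile is feasible. Elamvazhuthi et al. [5] treated a single leader on a finite graph, and Duprez et al. [6] treated localized control of a crowd without noise. These results do not determine how far a finite moving team can act against diffusion.

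We find that $n$ robots can act over distances $\exp(n^{3+o(1)})$. Ignoring logarithms of $n$, the exponent arises as follows. The team sweeps area at rate $n$. By repeatedly recovering stragglers, it can move a group over $e^n$ times the group's width. This operation can be nested, and each level multiplies the range by $e^n$. Because planar Brownian motion is recurrent, passing people from one level to the next costs only a fraction $n^{-2}$ of the team's time. Thus $n^2$ levels are affordable.

**Contribution statement:** For a non-interacting crowd with constant noise and non-colliding robots, we determine the minimum team size for every fixed nonuniform room-scale target, up to powers of $\log\log L$. We construct a density feedback law that realizes the nesting above. We then prove that no mean-field controller achieves a smaller exponent, however fast the robots move.

Several tools are borrowed. Alternating between collecting and driving is familiar from shepherding [7], and our recovery of stragglers resembles stochastic resetting [8]. The lower bound uses Moser's logarithmic estimate [9], the Moser–Trudinger inequality [10] much as in chemotaxis [11], and Nummelin splitting [12]. Sharing Dirichlet energy among scales is a classical planar argument; see [13]. Displacement estimates for time-independent drifts of critical integrability appear in [14]. Here the drift depends on time, and the growth of the constants with $n$ is essential.

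## II. Preliminaries

### A. Notations

The closed disc with center $x$ and radius $r$ is $D(x,r)$. The process $B$ is planar Brownian motion with generator $\Delta$. The heat semigroup is $G_t$, with Neumann conditions when the domain is a square. The 1-Wasserstein distance is $\mathcal W$. Positive constants $c,C$ may change between lines and do not depend on $n$ or $L$.

### B. Standard estimates

Let $\mathbb T$ be a flat square torus. Suppose $f\in H^1(\mathbb T)$ is nonnegative and $a=|\{f>0\}|\le|\mathbb T|/2$. Then, with an absolute constant,
$$\int f\le Ca\|\nabla f\|_2,\qquad \int_{\{f>0\}}e^f\le Ca\,e^{C\|\nabla f\|_2^2}.\tag{1}$$
These follow by symmetrization from the planar Sobolev and Moser–Trudinger inequalities [10].

Suppose $dX=b(X,t)\,dt+dB$, where $b$ is bounded, and $X_0$ has density $f$. By Girsanov's theorem and Pinsker's inequality, the density $\rho_t$ of $X_t$ satisfies
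$$\|\rho_t-G_tf\|_1^2\le C\int_0^t\!\!\int|b|^2\,G_uf\,dx\,du.\tag{2}$$

## III. Problem formulation

Let $\Omega=[0,L]^2$. Robot $i$ has position $R_i$ and sign angle $\theta_i$, with $\dot R_i=u_i$ and $\dot\theta_i=\omega_i$. As in [1], the navigation velocity field is
$$b(x,t)=\sum_{i=1}^n\bar K(x-R_i(t))\begin{bmatrix}\cos\theta_i(t)\\ \sin\theta_i(t)\end{bmatrix},\qquad \bar K(\xi)=\bar c\,e^{-|\xi|^2/\eta}.$$
We set the interaction potential and the avoidance velocity of [1] to zero and take a constant $\sigma>0$. A person follows $dX=b\,dt+\sqrt\sigma\,dB$ and is reflected at the walls. The crowd density satisfies
$$\partial_t\rho=\sigma\Delta\rho-\nabla\cdot(b\rho)$$
with zero flux on $\partial\Omega$. Rescaling time, we assume $\sigma=1$. Denote by $\mu_t$ the law of $X_t/L$.

Fix $d,U>0$. A control is *admissible* if $R_i\in\Omega$, $|u_i|\le U$, and $|R_i-R_j|\ge d$ for $i\ne j$. The turning rates and the initial robot states may be chosen freely. Density feedback is allowed. Since $\rho$ evolves deterministically, such feedback produces a deterministic field $b$.

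**Problem 1 (Minimum team size).** Given an initial density, a probability measure $\mu_*$ on $[0,1]^2$, and $\varepsilon>0$, find the least number $n_*(L)$ of robots for which an admissible control achieves
$$\limsup_{t\to\infty}\mathcal W(\mu_t,\mu_*)\le\varepsilon.$$

Evacuation to a safe zone of width proportional to $L$ corresponds to taking $\mu_*$ to be a point mass inside the zone. Our main result is the following.

**Theorem 1.** *Fix the model parameters and $\mu_*$. Fix $\varepsilon>0$ smaller than the $\mathcal W$-distance from $\mu_*$ to the uniform distribution. For all sufficiently large $L$ and every initial density,*
$$c\Big(\frac{\log L}{\log\log L}\Big)^{1/3}\le n_*(L)\le(\log L)^{1/3}(\log\log L)^9.$$

Section IV proves the upper bound and Section V the lower bound.

## IV. Control design

Throughout this section $n$ is large and $\lambda=\log n$. Steps I–III take place in the whole plane.

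### A. The formation and its routines

Place a robot at every $z\in d\mathbb Z^2$ with $\big||z|-\varrho\big|\le\lambda^2$, and point its sign toward the origin. Here $\varrho=c_1n/\lambda^2$, with $c_1$ small enough that at most $n$ robots are used. The resulting field $F$ is bounded and Lipschitz uniformly in $n$.

Robots with $z\cdot x\ge0$ contribute nonpositively to $F(x)\cdot x$. The others are at distance at least $\varrho/2$ from $x$. Hence, for a constant $v_0>0$,
$$\begin{aligned}F(x)\cdot x/|x|&\le-v_0&&\text{if }\varrho\le|x|\le\varrho+\lambda^2,\\ F(x)\cdot x/|x|&\le e^{-n}&&\text{if }|x|\ge\varrho,\\ |F(x)|&\le e^{-c\lambda^4}&&\text{if }|x|\ge\varrho+2\lambda^2.\end{aligned}\tag{3}$$

We only translate this ring rigidly, and we may assume $U\le v_0/4$. We make two idealizations, both removed in Step IV. First, the team can be *idle*, meaning that its field is off. Second, $F$ is smoothly cut off between radii $n^2$ and $2n^2$.

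A *routine* is a random schedule for the team that has deterministic duration and is independent of the person's noise. An event is *negligible* if its probability is at most $e^{-cn^4}$. All durations below are at most $e^{n^3}$, so we encounter at most $e^{Cn^3}$ negligible events. We discard them, and take expectations over the remaining paths. In particular, we assume
$$|B_t-B_s|\le n^2\sqrt{1+|t-s|},\tag{4}$$
and likewise for the Bessel processes used below.

Let $c_0$ be a small constant, and define
$$p=n^{-20},\qquad q=c_0n/\lambda^2,\qquad \ell=q/\lambda^6,\qquad J=\lfloor q\ell/\lambda^8\rfloor,$$
$$k_j=\min(2^jn^{100},e^\ell),\qquad r_0=k_0^{100},\qquad r_{j+1}=k_jr_j,\qquad\vartheta_j=r_j/k_j^7.$$
Then $r_j\ge k_j^{100}$ and
$$\log r_J\asymp J\ell\asymp n^3/\lambda^{26}.\tag{5}$$
We omit the index $j$ when the level is clear.

**Definition 1.** *Transfers of level $j$* are routines, one for each source $x$ and target $y$ with $4r\le|x-y|\le k^2r$. They have a common duration $\tau=\alpha_jpr^2/q$, where $1\le\alpha_j\le2$, and satisfy:

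- **(T1)** A person starting in $D(x,r)$ ends in $D(y,r)$ with probability at least $p$.
- **(T2)** The field is supported in $D(x,2r)$, except during at most $k^3$ *hauls*. A haul lasts at most $\vartheta^2$. During it, the field is supported in a disc of radius $\vartheta$ whose center moves monotonically along $[x,y]$ toward $y$.

If $|x-y|<4r$, a transfer means idling for time $\tau$. Every transfer begins with an idle period of at least $r^{3/2}$. This lets the team walk to its starting place from any point within $k^{30}r$, which covers all uses below.

### B. Multiscale design: step I

In step I, we build the lowest levels directly and bound the side effects of a transfer.

**Lemma 1.** *Transfers of levels $0,\dots,20$ exist, with $\alpha_j=1$.*

*Proof.* Here $r\le n^C$. Take $x=0$. The ring makes $N_0=\lceil C_2pr/\varrho\rceil$ passes at speed $U$, from left to right across $[-1.2r,1.2r]^2$, at independent uniform heights. Between passes it follows the boundary of this square, and passes start at fixed times. It then moves to $0$ and makes one haul to $y$.

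This takes time at most $Cpr^2/\varrho\le pr^2/q$ if $c_0$ is small. Extend the initial idle period to obtain equality. Property (T2) holds.

By (4), the free path $X_0+B_t$ stays in $D(0,1.01r)$. In a given pass, let $t^*$ be the first time that this path is horizontally $2\varrho$ ahead of the ring's center. This time is independent of the height of the pass. A previously untouched person can meet the field in this pass only if the vertical offset at $t^*$ is at most $n^5$, again by (4). Hence the probability of being touched in any pass is at most $CN_0n^5/r<1/2$.

With conditional probability at least $c\varrho/r$, the offset is at most $\varrho/10$. With probability $1-o(1)$, estimate (4) holds with $\lambda$ in place of $n^2$ for the next $n$ time units. By (3), the person then reaches distance $\varrho+2\lambda^2$ from the center with vertical offset at most $\varrho/8$. During the next $\lambda^3$ time units, its bearing from the center changes by $o(1)$. Its distance from the center therefore has drift at most $-U/2$ while above $\varrho$, and so reaches $\varrho$.

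Summing over the pass in which the first touch occurs, this capture has probability at least $cN_0\varrho/r\ge2p$ for large $C_2$. On $[\varrho,\varrho+\lambda^2]$ the distance has drift at most $-v_0/2$. An exponential test function bounds the conditional probability of a later escape by $n^Ce^{-c\lambda^2}$. This proves (T1). ∎

Given $y$, let $Y$ be the Bessel process
$$dY=\frac{dt}{Y}+\frac{X-y}{|X-y|}\cdot dB,\qquad Y_0=|X_0-y|.$$
It has the law of $|X_0-y+B|$.

**Lemma 2.** *During any routine that satisfies (T2) and lasts at most $2pr^2/q$,*
$$|X_t-y|\le Y_t+r/k^3+5r\,\mathbf 1_{\{|X_0-x|\le3r\}}.\tag{6}$$

*Proof.* Away from the field, $|X-y|$ and $Y$ solve the same equation, so $(|X-y|-Y)_+$ does not increase.

Between the first and last contact with one haul, $|X-y|$ increases by at most $2\vartheta$, because the supporting disc approaches $y$. By (4), each haul thus increases $|X-y|-Y$ by at most $Cn^2\vartheta$. The total is at most $r/k^3$. Between the first and last visit to $D(x,2r)$, the difference increases by at most $5r$.

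It remains to exclude such visits when $|X_0-x|>3r$. Let $e=(y-x)/|y-x|$. Before its first contact with a haul, the person moves at most $r/n^8$. At that contact it is within $\vartheta$ of $[x,y]$, so $e\cdot(X-x)\ge2.8r$. By the argument above, each haul decreases $e\cdot(X-B)$ by at most $Cn^2\vartheta$. Hence $e\cdot(X-x)\ge2.5r$ from then on. ∎

### C. Multiscale design: step II

In step II, we turn transfers, which rarely succeed, into reliable routines.

Fix a level and radii with $w\ge n^{30}r$ and $n^{10}w\le W\le k^2r/2$. A *pump* consists of rounds. Each round is a transfer from $y+Z$ to $y$, where $Z$ is drawn afresh from the probability density
$$g(z)\propto\frac{e^{-(|z|-W)_+/w}}{w^2+|z|^2}.$$
The normalizing factor is comparable to $1/\log(W/w)$. The team idles if $|Z|>W+n^5w$, so the field stays within $(1+n^{-4})W$ of $y$. After each round, $y$ may move by at most $\tau/W$.

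Put $h(x)=(w^2+|x|^2)^{\lambda/2}$ and $\kappa=q/\log(W/w)$. Note that $\kappa\ge\lambda^6/2$.

**Lemma 3.** *Run a pump for time $T$, starting from an offset $x_0=X_0-y$ with $|x_0|\le W$. Let $x_T$ be the final offset, and let $\mathcal E$ be the event that the offset exceeds $W$ after some round. Then*
$$\mathbb P(\mathcal E)\le W^{-\lambda}\big(h(x_0)+CqTw^{\lambda-2}\big),$$
$$\mathbb E[h(x_T);\mathcal E^c]\le e^{-c\kappa T/W^2}h(x_0)+CW^2w^{\lambda-2}.$$

*Proof.* Consider one round starting from offset $x$ with $|x|\le W$, and write $S=w^2+|x|^2$. We have $\Delta h\le\lambda^2h/S$, $|\nabla h|\le\lambda h/\sqrt S$, and $r/k^3\le\tau/W$. Bound the new offset by (6). There are three contributions to the expected change of $h$.

- Diffusion, the term $r/k^3$, and the motion of $y$ contribute at most $C\lambda^2\tau h/S$.
- The indicator in (6) contributes at most $Cr^2g(x)\lambda(r/w)h$.
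- If $|x|>5r$, then (T1) reduces $h$ to at most $2w^\lambda$ with probability at least $cpr^2g(x)$. The bound supplied by (6) is at least $h(x)/2$. We therefore gain $cpr^2g(x)(h/2-2w^\lambda)_+$. This expression vanishes when $|x|\le5r$.

Now $pr^2g(x)\asymp\kappa\tau/S$, $\lambda r/w=o(p)$, and $\lambda^2=o(\kappa)$. The next offset $x'$ thus satisfies
$$\mathbb Eh(x')\le(1-c\kappa\tau/W^2)h(x)+C\kappa\tau w^{\lambda-2}.$$
Stopping when $\mathcal E$ occurs gives the first bound. Iterating gives the second. ∎

**Lemma 4 (Relocation).** *Suppose transfers exist up to level $j\ge20$. Fix $\delta\in(0,1]$, let $r/k\le s\le kr$, and take a polygonal path from $z$ to $y$ of length at most $k^4r$. There is a routine whose duration is independent of the path and at most $\lambda^5s^2/q$. It consists of:*

- *a squeeze, with field supported in $D(z,(1+\delta)s)$;*
- *a carry lasting at most $\vartheta^2$, with field supported in a disc of radius $\vartheta$ that advances along the path.*

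*It has the following properties.*

*(i) A person starting in $D(z,s)$ ends in $D(y,\vartheta)$ with probability $1-o(1)$ as $n\to\infty$.*

*(ii) From any position at the start of the carry, except with probability $k^{-10}$, the person ends either in $D(y,\vartheta)$ or within $2n^2\vartheta$ of that position.*

*Proof.* Put $i=j-20$, so that $k_i\asymp k$ and $r_i\asymp r/k^{20}$.

For the squeeze, run pumps with fixed target $z$ and radii $W=(1+\delta/2)sn^{-8m}$, $m=0,1,\dots$, as long as $W\ge n^{40}r_i$. Each uses $w=W/n^{10}$ and the highest level $i'\le j$ with $n^{40}r_{i'}\le W$. Each runs for time $\lambda^4W^2/q$, rounded up to whole rounds. Here $\kappa\asymp q/\lambda$.

By Lemma 3, the first pump has $\mathbb P(\mathcal E)=o(1)$. For each pump, the probability of avoiding $\mathcal E$ but ending outside $D(z,nw)$ is at most $Cn^{20-\lambda}$. Each later pump thus starts from an offset at most $W/n$ and has $\mathbb P(\mathcal E)\le Cn^{-\lambda}$. There are at most $n$ pumps. With probability $1-o(1)$, the squeeze therefore ends with the person in $D(z,n^{39}r_i)$.

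For the carry, run a level-$i$ pump with $w=n^{30}r_i$ and $W=k_ir_i$, and move its target along the path. Time $Ck^4rW\le\vartheta^2$ suffices. By Lemma 3, a person once within $n^{39}r_i$ of the target is lost with probability at most
$$k^{50}(2n^{39}/k_i)^\lambda\le k^{-11}.\tag{7}$$
This proves (i) and the duration bound.

For (ii), call the person *caught* if its offset is at most $5r_i$ between rounds. Consider a round starting from an offset $x$ with $|x|>5r_i$. Contact with the field requires $|Z|\ge|x|-3r_i$, which has probability at most $Ce^{-(|x|-W)_+/w}$. This is negligible if $|x|>W+n^4w$. Otherwise, by (T1), the person is caught with probability at least
$$cpr_i^2g(x)\ge k^{-3}e^{-(|x|-W)_+/w}.$$
So each round with contact ends in a catch with conditional probability at least $ck^{-3}$. Except with probability $e^{-ck}$, a person who is never caught has at most $k^4$ such rounds. Each changes $X-B$ by at most $5W$, and $5k^4W=o(\vartheta)$. Together with (4) and (7), this proves (ii). ∎

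### D. Multiscale design: step III

In step III, we construct the next level. Transfers bring people to a depot, and occasional relocations forward them. The relocations are spread over many scales around the depot. This lets them collect almost everyone in very little time.

**Lemma 5.** *Transfers exist at every level $j\le J$.*

*Proof.* Suppose they exist up to level $j$, where $20\le j<J$. Write $r'=kr$. Take the new source to be $0$ and the new target to be $y$. Set
$$\gamma=\frac{10\lambda}{\log k}\le\frac1{10},\qquad W=\sqrt k\,r,\qquad h(x)=(r^2+|x|^2)^{\gamma/2},$$
$$V=\frac{\Delta h}{h}=\frac{\gamma^2}{r^2+|x|^2}+\frac{\gamma(2-\gamma)r^2}{(r^2+|x|^2)^2},\qquad M=\int_{D(0,2W)}V\asymp\frac{\lambda^2}{\log k}.$$
The function $V$ is radially decreasing and changes by a bounded factor over distance $r$. Put $s^2=AM\tau$, where $A$ is a large constant. Then $r/n^{12}\le s\le r/n^9$.

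After its idle period, the new routine performs $N=\lceil(1+n^{-4})k^2\rceil$ rounds. Each has two parts:

(a) a level-$j$ transfer from a uniform point of $D(0,(1+n^{-5})r')$ to $0$;

(b) a relocation with $\delta=1$ from $D(Z,s)$, through $0$, to $y$, where $Z$ has density $V/M$ on $D(0,2W)$.

*Structure and duration.* The field leaves $D(0,2r')$ only during the $N$ carries along $[0,y]$. These are hauls of level $j+1$, so (T2) holds. Part (b) lasts at most $C\lambda^7\tau/(q\log k)$. Therefore
$$1\le\frac{\alpha_{j+1}}{\alpha_j}\le1+2n^{-4}+\frac{C\lambda^7}{q\log k_j}.$$
Since $\sum_{j<J}1/\log k_j\le C\lambda+J/\ell$, the product of these factors is $1+O(1/\lambda)$. Hence $\alpha_{j+1}\le2$.

It remains to prove (T1). Call the person *delivered* if it ends part (b) in $D(y,\vartheta)$. Call part (b) *exceptional* if Lemma 4(ii) fails or the noise moves more than $s$ during the squeeze. This has probability at most $k^{-10}+Ce^{-cq/\lambda^5}\le2k^{-10}$. Discarding all exceptional parts costs $Ck^{-8}$.

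If part (b) starts at $x$ and does not deliver, the comparison used in Lemma 2, now centered at $0$, gives
$$|X_{\rm end}|\le Y_{\rm end}+r/k^3+(r/n)\mathbf 1_{\{|Z-x|\le3s\}}.\tag{8}$$

*Reaching the depot.* Let $X_0\in D(0,r')$. In each round, the indicator in (6) has conditional probability at most $9/k^2$. Apart from a negligible event, it therefore occurs at most $n^4$ times. The indicator in (8) vanishes outside $D(0,3W)$. Restart the Bessel comparison after the last part that ends in $D(0,r')$. It shows that, between parts, an undelivered person satisfies
$$|X|\le r'+Cr'/n^8+2Nr/k^3+5n^4r\le(1+n^{-5})r'-r.$$
While the person is outside $D(0,5r)$, each part (a) thus brings it into that disc with probability at least $a=p/((1+n^{-5})k)^2$.

Put $N_1=\lceil k^2/n^5\rceil$. Within $N-N_1$ rounds, the person reaches $D(0,5r)$ between parts or is delivered with probability at least
$$1-(1-a)^{N-N_1}-Ck^{-8}\ge p(1+n^{-4}-Cn^{-5}).\tag{9}$$

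*Leaving the depot.* Follow the person for $N_1$ rounds after it reaches $D(0,5r)$. Discard the event that the indicator in (6) occurs during these rounds. This costs at most $9N_1/k^2\le Cn^{-5}$.

Suppose part (b) starts at $x$, with $|x|\le W+r$. It delivers with probability at least $cs^2V(x)/M=cA\tau V(x)$. The indicator in (8) has probability at most $CA\tau V(x)$. Also $G_th\le(1+C\tau V)h$ for $t\le\tau$. For large $A$, it follows that
$$\mathbb E[h(X_{\rm end});\text{undelivered}]\le(1+Ck^{-3})\tilde h(x),\qquad\tilde h=(1-cA\tau V)h.$$
The function $\tilde h$ is radially increasing. By (6), part (a) started at $x$ with $|x|\le W$ gives
$$\mathbb E\tilde h(X_{\rm end})\le(1-cA\tau V(x))(1+C\tau V(x)+Ck^{-3})h(x)\le(1+Ck^{-3})h(x).$$
Thus $h(X)$, killed on delivery, is a supermartingale up to a total factor $1+o(1)$. It starts below $2r^\gamma$ and exceeds $n^5r^\gamma$ outside $D(0,W)$. The probability of ending a round outside $D(0,W)$ before delivery is therefore at most $Cn^{-5}$.

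Inside that disc, each round delivers with probability at least $c\tau\gamma^2/W^2\ge cn^{-23}/k$. Remaining there undelivered for $N_1$ rounds has probability at most $e^{-ck/n^{28}}$. So delivery has conditional probability at least $1-Cn^{-5}$. With (9), its total probability is at least $p(1+n^{-4}/2)$.

A delivered person is outside $D(0,3r')$. Lemma 2 at level $j+1$, applied to the rest of the routine, keeps it in $D(y,r')$. This proves (T1). ∎

### E. Multiscale design: step IV

In step IV, we close the loop with density feedback.

**Theorem 2.** *Fix $\mu_*$ and $\varepsilon>0$. For large $L$, there is an admissible density feedback with at most $(\log L)^{1/3}(\log\log L)^9$ robots such that $\mathcal W(\mu_t,\mu_*)\le\varepsilon$ for every initial density and all $t\ge\varepsilon L^2$.*

*Proof.* Let $n$ be the integer part of the stated bound. By (5), $r_j\le L<r_{j+1}$ for some $20\le j<J$. Measure lengths in units of $L$ and times in units of $L^2$. By Lemmas 4 and 5, any disc of fixed radius can be relocated in time $o(1)$, through a corridor of width $o(1)$.

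Divide the square into cells of small fixed side $\xi$. Choose finitely many disjoint closed discs $D(z_a,s_a)$ in the interiors of the cells. Require each to have area at most $\xi^7$, to avoid the cell centers, and require them together to cover all but area $\xi^3$. Perturb them so that no $z_a$ is collinear with two cell centers. Fix $\delta$ so that the discs enlarged by $1+\delta$ are still disjoint, interior, and free of cell centers.

The control operates in periods. Each begins with an idle time $\xi^2$. This moves the law by at most $C\xi$ in $\mathcal W$ and produces a law $\mu$ with density at most $C\xi^{-2}$.

Move the masses of $\mu$ and $\mu_*$ to cell centers and compute an optimal coupling. Assign to each disc a destination cell center $y_a$ so as to reproduce this coupling up to total mass $C\xi$. A greedy assignment does so, since each disc has mass at most $C\xi^5$ and there are $\xi^{-4}$ pairs of cells. Then relocate the discs in turn along the segments $[z_a,y_a]$.

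The relocations take time $o(1)$, so the Brownian displacement is $o(1)$ in probability. The initial mass within $o(1)$ of any segment is also $o(1)$. Outside a set of mass $o(1)$, a person in disc $a$ therefore avoids the walls, remains untouched until its own relocation, and is taken to within $o(1)$ of $y_a$. Later relocations either miss it or have the same destination. In the second case, Lemma 4(ii) keeps it near $y_a$. By Fubini's theorem, some realization of the random schedule fails on only $o(1)$ of the mass. The feedback selects such a realization.

The period thus ends with error at most $C\xi$, whatever its initial law. At intermediate times, a successful person from disc $a$ has moved at most $|z_a-y_a|+C\xi$. The law then stays within $\mathcal W(\mu,\mu_*)+C\xi$ of $\mu$. From the second period on, the error is at most $C\xi$ at all times.

Finally, we remove the idealizations. The cutoff changes the drift by at most $e^{-cn^4}$. By Girsanov's theorem, its effect over one period is $o(1)$. To implement idling, rotate every sign through a large whole number of turns. The field stays Lipschitz in space, and its time integrals tend uniformly to zero as the turning rate grows. By averaging, the reflected paths converge uniformly over the period to the idealized paths, so a finite rate suffices. Each period is planned from the actual density, so these errors do not accumulate. Choosing $\xi$ small completes the proof. ∎

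## V. A lower bound for all controllers

Unfold the square by reflection into a torus $\mathbb T$ of side $2L$. In this section $b$ is any measurable drift on $\mathbb T$ satisfying
$$\|b(\cdot,t)\|_1,\quad\|b(\cdot,t)\|_2^2,\quad\|b(\cdot,t)\|_\infty\ \le\ \Lambda\qquad\text{for all }t.\tag{10}$$
Here $\Lambda$ is large and all constants are absolute. Set
$$H=C_0\Lambda,\qquad\zeta=e^{-3H},\qquad t_r=r^2/\Lambda^3,$$
where $C_0$ is chosen below.

### A. Leakage at every scale

We first show that a fraction $\zeta$ of any group is left behind and spread out. The fraction does not depend on the scale.

**Lemma 6.** *Let $0<r\le L$, $X_s=x$, and $t\in[t_r,2t_r]$. The law of $X_{s+t}$ dominates $\zeta f$ for some probability density $f\le\Lambda^4/r^2$ supported in $D(x,r)$. Moreover, $\mathbb E|X_{s+t_r}-x|\le Cr/\zeta$.*

*Proof.* Take $s=0$, and put $r'=r/\Lambda^6$ and $t'=t_{r'}$. We argue by induction from $r'$ to $r$. For $r\le1$, the bound on $\|b\|_\infty$ puts us in Case 1, which needs no induction hypothesis.

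*Case 1: the person stays in $D(x,r/2)$ until $t'$ with probability at least $1/2$.* Choose a smooth $\psi\ge0$ that equals $0$ on $D(x,r/2)$ and $3H$ outside $D(x,r)$, with $|\nabla\psi|^2+|\Delta\psi|\le CH^2/r^2$. For $t\le2t_r$, define
$$\Psi=\log r^2+H+\Lambda^{3/4}\log_+(t/t')-\psi,\qquad v=\log(1+\rho e^\Psi),\qquad\chi=1-e^{-v},$$
where $\rho$ is the density of $X_t$. Then $e^\Psi\le r^2e^{2H}$ everywhere, and $e^\Psi\le r^2e^{-H}$ outside $D(x,r)$.

Let $I=\int v$ and $E=\|\nabla v\|_2^2$. Integration by parts gives
$$I'=\int\chi\,\partial_t\Psi+\int(\nabla v-\nabla\Psi)\cdot(\nabla v-\chi\nabla\Psi-\chi b).$$
Use $\chi\le\min(1,v)$, Young's inequality, and $-\int\nabla\Psi\cdot\nabla v=\int v\Delta\Psi$. We obtain
$$I'\ge\int\chi\,\partial_t\Psi+\frac E2-C\Lambda-\frac{CH^2I}{r^2}.\tag{11}$$

Suppose $I\le\Lambda t$. The last term of (11) is then at most $\Lambda$ in size, and (1) applies to $(v-1)_+$, whose support has area at most $I$. If $t\le t'$, then
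$$\tfrac12r^2e^H\le\int(e^v-1)\le CIe^{CE}.$$
Thus $E\ge cH-C$, and $I'\ge2\Lambda$ once $C_0$ is large.

If $t>t'$ and $\Lambda t/2\le I\le\Lambda t$, the first inequality in (1) gives $I\le C(1+\sqrt E)\int\chi$. Hence
$$I'\ge\frac{c\Lambda^{7/4}}{1+\sqrt E}+\frac E2-C\Lambda\ge c\Lambda^{7/6}-C\Lambda\ge2\Lambda.$$
Since $I\ge0$, these two implications yield $I(t)\ge\Lambda t$ on $(0,2t_r]$.

For $t\ge t_r$ we therefore have $I\ge r^2/\Lambda^2$. Both $\int_{D(x,r)^c}v$ and $\int(v-3H)_+$ are at most $r^2e^{-H}$. Also $\min(v,3H)\le3H\min(1,\rho e^\Psi)$. Consequently,
$$\int_{D(x,r)}\min(\rho,e^{-2H}r^{-2})\ge\frac{e^{-2H}}{6H\Lambda^2}\ge\zeta.$$
Normalizing the integrand gives $f\le6H\Lambda^2/r^2\le\Lambda^4/r^2$.

*Case 2: the person exits by time $t'$ with probability greater than $1/2$.* Let $m=\lfloor\Lambda^6/6\rfloor$. Apply the induction hypothesis at the hitting times of the circles with center $x$ and radii $3ir'$, $1\le i\le m$. For each $i$, the law at time $2t'$ dominates $\zeta f_i/2$, where $f_i\le\Lambda^4/r'^2$ is a probability density supported within $r'$ of the $i$-th circle.

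These supports are disjoint. The law thus dominates $m\zeta\bar f/2$, where $\bar f=m^{-1}\sum f_i\le C/(\Lambda r')^2$.

A disc of radius $a\ge r'$ has $\bar f$-mass at most $Ca/r$. Hence $G_u\bar f\le C/(r\sqrt u)$ for $r'^2\le u\le2t_r$, and
$$\int_0^{2t_r}\|G_u\bar f\|_\infty\,du\le C\Lambda^{-3/2}.$$
By (2) and (10), the evolution of $\bar f$ from time $2t'$ to time $t$ is within $C\Lambda^{-1/4}$ of $G_{t-2t'}\bar f$ in $L^1$. The latter is at most $C\Lambda^{3/2}/r^2$ and has mass $1-o(1)$ in $D(x,r)$. The law of $X_t$ therefore dominates $m\zeta f/4$ for a density $f$ of the required kind. Since $m\ge4$, the induction is complete.

*Displacement.* Now let $m=\lceil2/\zeta\rceil$. The claim is trivial if $4mr\ge L$. Otherwise, let $P$ be the probability of leaving $D(x,3mr)$ by time $t_r$. The argument with circles, at scale $r$, places mass $P\zeta$ in each of $m$ disjoint annuli at time $2t_r$. Hence $P\le1/2$. The strong Markov property gives a geometric tail at scale $3mr$, which proves the claim. ∎

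Call $\phi$ a *backward solution* if $\partial_s\phi+\Delta\phi+b\cdot\nabla\phi=0$ and $|\phi|\le1$. By Lemma 6, each transition of duration $t_r$ splits as $\zeta f+(1-\zeta)Q$, where $Q$ is a Markov kernel with mean displacement at most $Cr/\zeta$. Stopping when the first component is first used gives
$$\phi(x,s)=\sum_{1\le i\le\zeta^{-2}}\zeta(1-\zeta)^{i-1}\int\phi(\cdot,s+it_r)f_i^{x,s}+O(\zeta),\tag{12}$$
provided $\phi$ is defined at these times. Each $f_i^{x,s}\le\Lambda^4/r^2$ is a probability density whose mean distance from $x$ is at most $Cr/\zeta^3$.

### B. Loss of memory

An oscillation of $\phi$ can persist only by spending Dirichlet energy in every window of $C\Lambda$ logarithmic scales. The available energy pays for only $C\Lambda^2$ windows.

**Lemma 7.** *Suppose $\log L\ge C_1\Lambda^3\log\Lambda$, with $C_1$ large. For every backward solution on an interval $\mathcal I$ of length $\tau=\zeta^8L^2$,*
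$$\int_{\mathcal I}\int|b||\nabla\phi|\le\Lambda^{-10}\tau.$$

*Proof.* Testing the equation with $\phi$ gives
$$\int_{\mathcal I}\|\nabla\phi\|_2^2\le4L^2+\Lambda\tau\le5\zeta^{-8}\tau.\tag{13}$$
The last $\zeta^9\tau$ time units of $\mathcal I$ contribute at most $\sqrt{5\Lambda\zeta}\,\tau$ to the claimed integral. They also contain a time $s_*$ with $\|\nabla\phi\|_2^2\le5\zeta^{-17}$. Write $\langle\cdot\rangle$ for $\tau^{-1}$ times the integral over the part of $\mathcal I$ before $s_*$. Define
$$\operatorname{osc}_r=\sup_{|x-y|\le r}|\phi(x,s)-\phi(y,s)|,\qquad\Phi(r)=\langle\operatorname{osc}_r^2\rangle,\qquad E_r=\int\nabla\phi\cdot(1-G_{r^2})\nabla\phi.$$
All three are nonnegative and nondecreasing in $r$.

*Available energy.* Let $1\le r\le\sqrt L$ and $w=(1-G_{r^2})\phi$. Then $|w|\le C\operatorname{osc}_r$, $|\nabla G_{r^2}\phi|\le C\operatorname{osc}_r$, and $\|\nabla w\|_2^2\le E_r$. By (10),
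$$\int|b||\nabla\phi|\le\sqrt{\Lambda E_r}+C\Lambda\operatorname{osc}_r.\tag{14}$$
It follows that
$$\frac d{ds}\int\phi w=2E_r-2\int w\,b\cdot\nabla\phi\ge E_r-C\Lambda\operatorname{osc}_r^2.$$
Since $0\le\int\phi w\le r^2\|\nabla\phi\|_2^2$, integration up to $s_*$ yields
$$\langle E_r\rangle\le C\Lambda\Phi(r)+\zeta.\tag{15}$$

*Cost of a window.* Let $a=\zeta^5r$ and $a'=\zeta^{-4}r\le\sqrt L$. Apply (12) at two points within distance $r$ and subtract. On the right side, decompose
$$\phi=(1-G_{a^2})\phi+(G_{a^2}-G_{a'^2})\phi+G_{a'^2}\phi.$$
The first part contributes at most $C\Lambda^2\zeta^5\|\nabla\phi\|_2$, since $\|f_i^{x,s}\|_2\le\Lambda^2/r$. The third part is $C/a'$-Lipschitz and contributes at most $C\zeta$. For the middle part, the heat kernel bound and Cauchy–Schwarz give
$$\begin{aligned}\|(G_{a^2}-G_{a'^2})\phi\|_\infty&\le C\int_{a^2}^{a'^2}t^{-1/2}\|G_{t/2}\Delta\phi\|_2\,dt\\&\le C\sqrt{\log(a'/a)\,(E_{a'}-E_a)}.\end{aligned}$$

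Square these bounds, apply Jensen's inequality to the sum in (12), and integrate in $s$. Use (13) for the first part, and use $\operatorname{osc}_r\le2$ during the last $\zeta^{-2}t_r$ time units before $s_*$. Since $\log(a'/a)\le C\Lambda$,
$$\Phi(r)\le C\Lambda\big\langle E_{\zeta^{-4}r}-E_{\zeta^5r}\big\rangle+C\zeta.\tag{16}$$

*Iteration.* Sum (16) over the radii $\zeta^{-9i}r$, $0\le i<m$. The energies telescope, and (15) gives
$$\Phi(r)\le\frac{C\Lambda^2}{m}\Phi(\zeta^{-9m}r)+C\zeta\qquad(m\ge\Lambda).$$
Take $m$ to be a large multiple of $\Lambda^2$. Then
$$\Phi(r)\le\tfrac12\Phi(e^{C\Lambda^3}r)+C\zeta.$$
The assumption on $L$ allows $\lceil40\log\Lambda\rceil$ iterations from $r=1$ without exceeding $\sqrt L$. Since $\Phi\le4$, we get $\Phi(1)\le\Lambda^{-24}$. Now (14) and (15) give $\langle\int|b||\nabla\phi|\rangle\le C\Lambda^{-11}$, which proves the lemma. ∎

We thus obtain the following comparison with an unguided crowd.

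**Theorem 3.** *Assume (10), with $\Lambda$ sufficiently large and $\log L\ge C_1\Lambda^3\log\Lambda$. For every initial law,*
$$\|\rho_t-G_t\rho_0\|_1\le1/\Lambda\qquad\text{for all }t\ge L^2/\Lambda.$$

*Proof.* First let $L^2/\Lambda\le T\le2L^2$ and $|\varphi|\le1$. Put $\phi(x,s)=\mathbb E[\varphi(X_T)\mid X_s=x]$, and apply (12) at time $0$ with $r=\zeta^4L$. For $s_i=it_r\le\zeta^6L^2$ and $f=f_i^{x,0}$, Duhamel's formula reads
$$\int\phi(\cdot,s_i)f-\int\varphi\,G_{T-s_i}f=\int_{s_i}^T\!\!\int(b\cdot\nabla\phi)\,G_{s-s_i}f.$$
Cover $[s_i,T]$ by intervals of length $\tau=r^2$. On the first, $G_{s-s_i}f\le\Lambda^4/\tau$. On the $m$-th, for $m\ge2$, it is at most $C/(m\tau)$. By Lemma 7, the right side has size at most
$$\Lambda^{-10}\big(\Lambda^4+C\log(1/\zeta)\big)\le C\Lambda^{-6}.$$
The mean distance of $f$ from $x$ is at most $C\zeta L$, so $\|G_{T-s_i}f-G_T\delta_x\|_1\le C\Lambda\zeta$. Hence $\|\rho_T-G_T\rho_0\|_1\le C\Lambda^{-6}$ for every initial law. The same holds from any starting time.

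Split a longer interval into steps with lengths in $[L^2,2L^2]$. Over each step, the heat semigroup contracts measures of zero total mass by an absolute factor less than one. The errors therefore sum to at most $C\Lambda^{-6}$. ∎

*Proof of Theorem 1.* Theorem 2 gives the upper bound. For the lower bound, the unfolded field satisfies $\|b\|_1\le Cn$. Separation gives $\|b\|_\infty\le C$, and hence $\|b\|_2^2\le Cn$.

Take $\Lambda=c(\log L/\log\log L)^{1/3}$, with $c$ small enough for Theorem 3. If $n\le\Lambda/C$, then (10) holds. Folding back to $\Omega$ shows that the long-run $L^1$ distance from the uniform density is at most $1/\Lambda$. For large $L$, this rules out the objective of Problem 1. ∎

### C. Discussion

If robots may overlap, then $\|b\|_2^2\le Cn^2$, and Theorem 3 still forces $n\ge c(\log L/\log\log L)^{1/6}$. With constant noise, no fixed team can therefore handle all room sizes, even at unbounded speed. In particular, the convergence asserted for any number of robots in [1, Theorem 4 and Section IV-C] cannot hold in general. For overlapping robots, our bounds place the exponent between $1/6$ and $1/3$.

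The construction is asymptotic, and its constants are far too large for a real building. It also compresses people into very small groups, which the model permits because it has no congestion. The lower bound concerns mean-field controllers. It does not cover robots that track the individual members of a small finite crowd.

## VI. Conclusion

We studied the team size needed for room-scale density control of a diffusing, non-interacting crowd. For non-colliding robots in a square of side $L$, the minimum is $(\log L)^{1/3+o(1)}$. A nested relay at bounded speed attains this exponent, and an energy argument shows that no mean-field controller improves it. The remaining powers of $\log\log L$, the exponent for overlapping robots, and the effect of congestion are not settled here.
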